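# A short proof of the convergence rates of Bayesian BlockNorm wavelet shrinkage, with a corrected penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Walker (2010) state convergence rates over Besov balls for their Bayesian BlockNorm (BBN) estimator, in the Gaussian sequence model with known noise level. We show that the statement is false as printed: the published penalty always selects blocks of length one, and the risk at the zero signal does not tend to zero. We then give a short proof of the same rates, over the same full range of Besov balls, after one change to the procedure. The likelihood of a partition into $M$ blocks is given weight $\theta^M$, where $0<\theta<e^{-1/2}$. For nonrandom block sizes we determine exactly when the rates hold. The upper bounds rest on the triangle inequality and two moments of the central chi-squared distribution.

*Key words:* Besov ball, Block shrinkage, Empirical Bayes, Penalised likelihood

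## 1. Introduction

Suppose that a function $f$ on $[0,1]$ is to be recovered from the data

$$y_i=f(i/n)+\sigma z_i,\qquad i=1,\ldots,n, \tag{1}$$

with independent $N(0,1)$ errors $z_i$. Block wavelet methods divide the empirical coefficients at each resolution level into groups, and shrink each group by a common factor.

A natural factor is that of James and Stein, whose empirical Bayes interpretation was developed by Efron and Morris (1973). Donoho and Johnstone (1995) applied it to whole resolution levels. Cai (1999) applied it, with a larger threshold, to blocks of logarithmic length. For a fixed partition the usual analysis starts from Stein's unbiased risk identity; see Tsybakov (2009, Chapter 3). A partition selected from the data needs more work. Cai and Zhou (2009) handle this by controlling both the loss and its unbiased estimate uniformly over block sizes and thresholds.

On the Bayesian side, Wang and Walker (2010) place a centred normal prior on each block, estimate its variance by marginal likelihood, and select the block size by a penalised version of that likelihood. Their main result, their Proposition 1, gives rates for this BBN estimator over Besov balls. Their argument uses inverse moments of non-central chi-squared variables, and treats the selected block sizes as nonrandom.

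That proposition is false for the selection rule as printed, so no proof of it can be given without some change. We prove its conclusion, with the same rates and the same range of Besov parameters, when the penalty is a sufficiently large multiple of the number of blocks. The prior, the shrinkage rule and the candidate block sizes are unchanged, and the tuning value $\theta=0.6$ used by Wang and Walker is covered.

The proof turns on one quantity, the distance from the data to a product of Euclidean balls. Up to a factor of two, this distance is both the norm of the estimator and the square root of the likelihood ratio statistic used for selection. Because it is a distance, the triangle inequality separates signal from noise, for all block sizes at once. Stein's identity, non-central distributions and exponential tail bounds are not needed. The price is that our constants are larger than those which Stein's identity gives for fixed partitions.

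Bounding the loss of a block rule by deterministic inequalities is not a new idea; see Chesneau et al. (2010) and Klopp and Noskov (2026, Lemma C.1). Those arguments rely on the noise in a block being usually below half the threshold. This fails for BBN, whose threshold equals the typical size of the noise. Penalties proportional to the number of parameters go back to Akaike (1974), and using such a penalty to absorb a noise term is standard in model selection (Birgé and Massart, 2001).

Section 2 describes the estimator and the two penalties. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. The model

### *2.1. Wavelet coefficients and Besov balls*

Fix a primary resolution level $j_0\ge0$. Let $w$ consist of the vector $\mathbf v$ of the $2^{j_0}$ father wavelet coefficients of $f$, and the vectors $\mathbf w_j\in\mathbb R^{2^j}$, $j\ge j_0$, of its mother wavelet coefficients. The Besov ball $b^\alpha_{p,q}(R)$ is defined by

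$$\|\mathbf v\|_p+\Big\{\sum_{j\ge j_0}\big(2^{j(\alpha+1/2-1/p)}\|\mathbf w_j\|_p\big)^q\Big\}^{1/q}\le R,$$

with the usual modification for $q=\infty$. Throughout,

$$1\le p,q\le\infty,\qquad \beta:=\alpha-\max(0,1/p-1/2)>0 .$$

Wang and Walker also assume that the wavelet has regularity $r>\alpha$. This serves only to identify the sequence norm with the function norm (Meyer, 1992), and is not used below.

Write $\|\cdot\|$ for the Euclidean norm. For $p\le2$ we have $\|\mathbf w_j\|\le\|\mathbf w_j\|_p$, and for $p\ge 2$ Hölder's inequality gives $\|\mathbf w_j\|\le2^{j(1/2-1/p)}\|\mathbf w_j\|_p$. Every $w$ in the ball therefore satisfies

$$\|\mathbf w_j\|\le R\,2^{-j\beta}. \tag{2}$$

### *2.2. The BlockNorm estimator*

Like Wang and Walker, we work in the sequence form of (1), with $\sigma>0$ known. For $n=2^J$ and $J>j_0$, we observe

$$\mathbf x_j=\mathbf w_j+\sigma_n\mathbf z_j,\qquad j_0\le j<J,\qquad \sigma_n=\sigma/\sqrt n, \tag{3}$$

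where the $\mathbf z_j$ are independent standard normal vectors. The father coefficients are observed with the same noise level and are left unshrunk. The levels $j\ge J$, which a sample of size $n$ does not supply, are estimated by zero. (Applying the shrinkage rule at infinitely many levels would give infinite risk at $w=0$ for every choice of block sizes; see Section A.3.)

At level $j$, each of the $j+1$ lengths $L\in\{1,2,4,\ldots,2^j\}$ divides $\mathbf x_j$ into $M=2^j/L$ consecutive blocks $\mathbf x_b$. Under the prior $\mathbf w_b\sim N(\mathbf 0,\tau_b^2I)$, the marginal law of $\mathbf x_b$ is $N(\mathbf 0,(\sigma_n^2+\tau_b^2)I)$. Its likelihood is maximised at $\hat\tau_b^2=(\|\mathbf x_b\|^2/L-\sigma_n^2)_+$, where $a_+=\max(a,0)$. The resulting posterior mean is

$$\widehat{\mathbf w}_b=\Big(1-\frac{L\sigma_n^2}{\|\mathbf x_b\|^2}\Big)_+\mathbf x_b , \tag{4}$$

read as zero when $\mathbf x_b=\mathbf 0$. We write $L_j$ for the length used at level $j$, $M_j=2^j/L_j$ for the number of blocks, and $\widehat w$ for the whole estimator.

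### *2.3. The penalised choice of block size*

Let $G_j(L)$ be twice the log ratio of the maximised marginal likelihood at level $j$ to its value when every $\tau_b$ is zero. Substituting $\hat\tau_b^2$ gives

$$G_j(L)=L\sum_{b=1}^M g\Big(\frac{\|\mathbf x_b\|}{\sigma_n\sqrt L}\Big),\qquad 
g(t)=\begin{cases}t^2-1-2\log t,&t>1,\\0,&0\le t\le1.\end{cases} \tag{5}$$

The likelihood with every $\tau_b=0$ does not depend on $L$. Penalised likelihood selection therefore takes $L_j$ to maximise $G_j(L)-P_j(L)$, for a nonrandom penalty $P_j$. Ties go to the longer block.

Wang and Walker multiply the likelihood by $\theta^{\log_2L}$, with $0<\theta<1$. This corresponds to

$$P_j(L)=c\log_2L, \tag{6}$$

where $c=2\log(1/\theta)>0$. The base of the logarithms in their criterion affects only the value of $c>0$. We replace their weight by $\theta^M$, which corresponds to

$$P_j(L)=\lambda M,\qquad\lambda=2\log(1/\theta). \tag{7}$$

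Thus (6) penalises long blocks, whereas (7) penalises the number of fitted variances.

## 3. Theoretical properties

Proposition 1 of Wang and Walker (2010) asserts that

$$\sup_{w\in b^\alpha_{p,q}(R)}\mathrm E\|\widehat w-w\|^2=
\begin{cases}\mathrm O\big(n^{-2\alpha/(2\alpha+1)}\big),&p\ge2,\\[2pt]
\mathrm O\big(n^{-(2\alpha+1-2/p)/(2\alpha+2-2/p)}\big),&1\le p<2.\end{cases} \tag{8}$$

In both cases the rate is $\rho_n:=n^{-2\beta/(2\beta+1)}$. The results below concern model (3) and estimator (4), for any $R>0$, $1\le p,q\le\infty$ and $\alpha>\max(0,1/p-1/2)$. The first shows that a correction is needed.

**Proposition 1.** *Under the published penalty (6), $L_j=1$ at every level, whatever the data. Moreover, suppose that a penalty satisfies*

$$\Delta_n:=\max_LP_{J-1}(L)-\min_LP_{J-1}(L)=\mathrm o(n),$$

*as (6) does. Then $\liminf_{n\to\infty}\mathrm E\|\widehat w-w\|^2>0$ at $w=0$, so (8) fails on every Besov ball.*

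In particular, it would not help to reverse the sign in (6), or to replace $\log_2L$ by $\log_2M$.

The published proof breaks down where it bounds the expected shrinkage factor by $\|\mathbf w_b\|^2/(L\sigma_n^2)$, citing the concavity of $u\mapsto1-L\sigma_n^2/u$. The factor in (4) is the positive part of this function, which is not concave. At $\mathbf w_b=\mathbf 0$ the claimed bound is zero, yet the factor is positive with probability $\mathrm P(\chi^2_L>L)$.

In fact each block of pure noise costs an amount of order $1/n$. The second result accounts for this cost.

**Proposition 2.** *Let the $L_j$ be any measurable functions of the data. There is a constant $C$, depending only on $\beta,R,\sigma$ and $j_0$, such that for every $w\in b^\alpha_{p,q}(R)$,*

$$\mathrm E\|\widehat w-w\|^2\le C\Big(\rho_n+\frac1n\sum_{j=j_0}^{J-1}\mathrm EM_j\Big). \tag{9}$$

*If the $L_j$ are nonrandom, possibly depending on $n$, then (8) holds if and only if $\sum_jM_j=\mathrm O(n^{1/(2\beta+1)})$.*

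For fixed partitions, upper bounds with a remainder proportional to the number of blocks are familiar from the blockwise Stein method (Donoho and Johnstone, 1995; Tsybakov, 2009). The useful feature of (9) is that it holds for every selection rule. It leads directly to the corrected theorem.

**Proposition 3.** *Let the block sizes be selected with penalty (7), for a fixed $\lambda>1$, that is, $0<\theta<e^{-1/2}$. Then (8) holds for all $R>0$, $1\le p,q\le\infty$ and $\alpha>\max(0,1/p-1/2)$.*

This estimator uses no knowledge of $\alpha,p,q$ or $R$. Since $e^{-1/2}>0.606$, the value $\theta=0.6$ is allowed, as is Akaike's choice $\lambda=2$. Some lower limit on $\lambda$ is necessary (Section A.2), although we do not claim that $1$ is the best one.

The minimax rate over these balls is $n^{-2\alpha/(2\alpha+1)}$ (Donoho and Johnstone, 1998). The rate in (8) is therefore optimal for $p\ge2$. For $p<2$ it is slower than the minimax rate, and we make no claim of optimality.

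## 4. Conclusion

The risk of BlockNorm shrinkage is at most a constant times the sum of the rate stated by Wang and Walker and the expected number of blocks divided by $n$. Their penalty makes the number of blocks as large as possible, and their rates then fail. A weight $\theta^M$ with $0<\theta<e^{-1/2}$ keeps this number small enough to restore the rates over the whole stated range of Besov balls. These conclusions concern the sequence model with known noise level. We have not examined the implementation behind the published simulations.

## A. Appendix

### *A.1. Bounds at a single level*

Fix a level $j$ and drop the index $j$ from $\mathbf x,\mathbf w,\mathbf z,\widehat{\mathbf w}$ and $G$. In every single-level calculation we take $\sigma_n=1$, which amounts to dividing $\mathbf x$, $\mathbf w$ and $\widehat{\mathbf w}$ by $\sigma_n$. Define

$$D_L(\mathbf u)=\Big\{\sum_{b=1}^M\big(\|\mathbf u_b\|-\sqrt L\big)_+^2\Big\}^{1/2}.$$

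This is the Euclidean distance from $\mathbf u$ to the set of vectors whose blocks all have norm at most $\sqrt L$. Hence $D_L(\mathbf x)\le\|\mathbf w\|+D_L(\mathbf z)$.

*The estimator and the likelihood.* For a given block, put $t=\|\mathbf x_b\|/\sqrt L$. If $t\le1$, then $\widehat{\mathbf w}_b=\mathbf 0$, the block contributes nothing to $D_L(\mathbf x)$ or $G(L)$, and $\|\widehat{\mathbf w}_b-\mathbf x_b\|\le\sqrt L$. If $t>1$, then

$$\|\widehat{\mathbf w}_b-\mathbf x_b\|=\sqrt L/t,\qquad\|\widehat{\mathbf w}_b\|=\sqrt L\,(t-1/t),\qquad t-1\le t-1/t\le2(t-1).$$

Since $g(1)=0$ and $g'(t)=2(t-1/t)$, integrating the last inequalities gives $(t-1)^2\le g(t)\le2(t-1)^2$. Summing over blocks, we obtain for every $L$

$$\|\widehat{\mathbf w}-\mathbf x\|\le2^{j/2},\qquad D_L(\mathbf x)\le\|\widehat{\mathbf w}\|\le2D_L(\mathbf x),\qquad D_L(\mathbf x)^2\le G(L)\le2D_L(\mathbf x)^2. \tag{10}$$

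*The noise.* We use twice the inequality

$$(\sqrt a-\sqrt m)_+^2\le\frac{(a-m)^2}{4m},\qquad a\ge0,\ m>0, \tag{11}$$

which follows from $\sqrt a-\sqrt m=(a-m)/(\sqrt a+\sqrt m)$. Applied to each block, it gives

$$D_L(\mathbf z)^2\le S_L:=\sum_{b=1}^M\frac{(\|\mathbf z_b\|^2-L)^2}{4L}.$$

The $\|\mathbf z_b\|^2$ are independent $\chi^2_L$ variables, with second and fourth central moments $2L$ and $12L^2+48L$. So $\mathrm ES_L=M/2$ and $\operatorname{Var}S_L=M(1/2+3/L)\le4M$. A second use of (11) gives $\mathrm E\big(\sqrt{S_L}-\sqrt{M/2}\big)_+^2\le2$.

Let $\xi$ be the maximum of $\big(\sqrt{S_L}-\sqrt{M/2}\big)_+$ over the $j+1$ values of $L$. Bounding $\xi^2$ by the sum of the squares, we conclude that

$$D_L(\mathbf x)\le\|\mathbf w\|+\sqrt{M/2}+\xi\quad\text{for all }L,\qquad\mathrm E\xi^2\le2(j+1). \tag{12}$$

The inequalities in (10), and the first in (12), hold for every realisation and every $L$. They may therefore be evaluated at a data-dependent $L_j$.

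### *A.2. Proof of Proposition 1*

With $L=1$, the likelihood is maximised over a separate variance for each coefficient. Any other $L$ constrains some of these variances to be equal, so $G(1)\ge G(L)$. Penalty (6) is zero at $L=1$ and positive elsewhere. Hence $L=1$ is the unique maximiser.

Now take any penalty, and let $w=0$ and $j=J-1$. By (10) and the definition of $L_j$,

$$2\|\widehat{\mathbf w}\|^2\ge G(L_j)\ge G(1)-\Delta_n .$$

By (5), $\mathrm EG(1)=\gamma n/2$, where $\gamma=\mathrm Eg(|Z|)>0$ for $Z\sim N(0,1)$. In the original units, the risk at $w=0$ is therefore at least

$$\sigma^2\Big(\frac\gamma4-\frac{\Delta_n}{2n}\Big),$$

which tends to $\gamma\sigma^2/4$ if $\Delta_n=\mathrm o(n)$. $\diamond$

For penalty (7) we have $\Delta_n\le\lambda n/2$, so the same bound shows that (8) fails when $\lambda<\gamma$.

### *A.3. Proof of Proposition 2*

By (10), (12) and the triangle inequality, the error at level $j$ satisfies both

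$$\|\widehat{\mathbf w}-\mathbf w\|\le2^{j/2}+\|\mathbf z\|$$

and

$$\|\widehat{\mathbf w}-\mathbf w\|\le\|\mathbf w\|+2D_{L_j}(\mathbf x)\le3\|\mathbf w\|+\sqrt{2M_j}+2\xi .$$

Its mean square is thus at most $4\cdot2^j$, and also at most $27\|\mathbf w\|^2+6\,\mathrm EM_j+24(j+1)$. Returning to the original units and adding over levels,

$$\sum_{j=j_0}^{J-1}\mathrm E\|\widehat{\mathbf w}_j-\mathbf w_j\|^2\le27\,T_n+6\sigma_n^2\sum_{j=j_0}^{J-1}\mathrm EM_j,$$

where

$$T_n=\sum_{j=j_0}^{J-1}\Big\{\min\big(2^j\sigma_n^2,\|\mathbf w_j\|^2\big)+(j+1)\sigma_n^2\Big\}.$$

Bound the minimum by $2^j\sigma_n^2$ when $2^j\le n^{1/(2\beta+1)}$, and by $R^22^{-2j\beta}$ otherwise, using (2). Both geometric sums are $\mathrm O(\rho_n)$, and the remaining terms add up to at most $J^2\sigma_n^2=\mathrm O(\rho_n)$. Hence, uniformly over the ball,

$$T_n=\mathrm O(\rho_n). \tag{13}$$

The father coefficients contribute $2^{j_0}\sigma_n^2$ to the risk, and by (2) the levels $j\ge J$ contribute $\mathrm O(n^{-2\beta})$. Both are $\mathrm O(\rho_n)$. This proves (9). Since $n\rho_n=n^{1/(2\beta+1)}$, it also proves that the condition on nonrandom block sizes is sufficient.

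For necessity, let $\kappa=\inf_{L\ge1}\mathrm P\{\chi^2_L\ge(\sqrt L+1)^2\}$. Each of these probabilities is positive, and by the central limit theorem they tend to $\mathrm P(Z\ge\sqrt2)$. So $\kappa>0$. At $w=0$, the block calculation in Section A.1 gives $\|\widehat{\mathbf w}_b\|\ge\sigma_n(\|\mathbf z_b\|-\sqrt L)_+$. Each block of a nonrandom partition therefore contributes at least $\kappa\sigma_n^2$ to the risk, and (8) forces $\sum_jM_j=\mathrm O(n\rho_n)$. $\diamond$

Similarly, at $w=0$ the first bound in (10) gives $\|\widehat{\mathbf w}_j\|\ge\sigma_n(\|\mathbf z_j\|-2^{j/2})_+$ for any selection rule. Every level to which (4) is applied thus costs at least $\kappa\sigma_n^2$. This justifies the remark in Section 2.2 about infinitely many levels.

### *A.4. Proof of Proposition 3*

At level $j$, compare the selected partition with the partition into a single block. Since $G\ge0$, we have $G(L_j)-\lambda M_j\ge-\lambda$. By (10),

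$$\lambda M_j\le\lambda+2D_{L_j}(\mathbf x)^2 .$$

Taking square roots and inserting (12) gives

$$(\sqrt\lambda-1)\sqrt{M_j}\le\sqrt\lambda+\sqrt2\,\|\mathbf w\|+\sqrt2\,\xi .$$

As $\lambda>1$, we may square and take expectations to get

$$\mathrm EM_j\le K\big(\|\mathbf w\|^2+j+1\big),\qquad K=\frac{15\lambda}{(\sqrt\lambda-1)^2}>1 .$$

Also $M_j\le2^j$, so $\mathrm EM_j\le K\{\min(2^j,\|\mathbf w\|^2)+j+1\}$. In the original units, (13) now yields

$$\sigma_n^2\sum_{j=j_0}^{J-1}\mathrm EM_j\le KT_n=\mathrm O(\rho_n),$$

uniformly over the ball. Substituting this into (9) proves (8). $\diamond$

## References

[1] Akaike, H. (1974). A new look at the statistical model identification. *IEEE Trans. Automat. Control*, **19**, 716–723.

[2] Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.*, **3**, 203–268.

[3] Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.*, **27**, 898–924.

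[4] Cai, T. T. and Zhou, H. H. (2009). A data-driven block thresholding approach to wavelet estimation. *Ann. Statist.*, **37**, 569–595.

[5] Chesneau, C., Fadili, J. and Starck, J.-L. (2010). Stein block thresholding for image denoising. *Appl. Comput. Harmon. Anal.*, **28**, 67–88.

[6] Donoho, D. L. and Johnstone, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.*, **90**, 1200–1224.

[7] Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.*, **26**, 879–921.

[8] Efron, B. and Morris, C. (1973). Stein's estimation rule and its competitors: an empirical Bayes approach. *J. Amer. Statist. Assoc.*, **68**, 117–130.

[9] Klopp, O. and Noskov, F. (2026). Density estimation on compact manifolds under intrinsic spectral block variation. arXiv:2608.12637.

[10] Meyer, Y. (1992). *Wavelets and Operators.* Cambridge University Press, Cambridge.

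[11] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[12] Wang, X. and Walker, S. G. (2010). A penalised data-driven block shrinkage approach to empirical Bayes wavelet estimation. *Statist. Probab. Lett.*, **80**, 990–996.
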